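\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\E{\mathcal{E}}
\def\RR{\mathcal{R}}
\def\EX{\mathbb{E}}
\def\ep{\varepsilon}
\def\one{\mathbf{1}}

\begin{document}

\title{Consistency and Sharp Comparison Inequalities for AUC Maximization with General Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The area under the ROC curve (AUC) is usually maximized by minimizing a convex loss of score differences. We first determine exactly which convex losses make this approach consistent, closing the gap between the necessary condition and the sufficient condition of Gao and Zhou \cite{GZ}. A loss is consistent if and only if it has a negative derivative at the origin and is differentiable on the open interval of score differences that its minimizers can produce. This interval is the whole line for non-increasing losses and is bounded otherwise. We then bound the excess ranking error by the excess surrogate risk, uniformly over all distributions, for every consistent loss. An $\alpha$-H\"older derivative gives the exponent $\alpha/(1+\alpha)$, and this exponent in turn forces the derivative to be locally $\alpha$-H\"older on that interval. The upper bound extends to strongly stochastically transitive preferences. The proofs combine the descent argument of Ying and Zhou \cite{YZ} with an inequality between the ranking error and the gradient of the risk, and a perturbation lemma for minimizers.

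\medskip
\noindent{\bf Keywords:} Learning theory, Pairwise learning, Bipartite ranking, AUC consistency, Surrogate regret bounds
\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be the distributions of the positive and the negative instances on a measurable space $\X$, and let $\pi=P\otimes Q$. In bipartite ranking one looks for a scoring function $f:\X\to\R$ with a small ranking error
$$\RR(f)=\int \Bigl(\one\{f(x)<f(x')\}+\tfrac12\one\{f(x)=f(x')\}\Bigr)\,d\pi(x,x')=1-\mathrm{AUC}(f).$$
RankSVM, RankBoost and most other algorithms for this task minimize instead a risk
$$\E(f)=\int\phi\bigl(f(x)-f(x')\bigr)\,d\pi(x,x').$$
Here $\phi$ is a \emph{loss}, which will always mean a convex function $\phi:\R\to[0,\infty)$. We write $\RR^*$ and $\E^*$ for the infima over all measurable $f$.

\begin{definition}
A loss $\phi$ is consistent if, for all $(\X,P,Q)$, $\E(f_n)\to\E^*$ implies $\RR(f_n)\to\RR^*$. Its comparison function is
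$$\Psi(\ep)=\sup\bigl\{\RR(f)-\RR^*:\ \E(f)-\E^*\le\ep\bigr\},$$
where the supremum runs over all $(\X,P,Q)$ and all $f$.
\end{definition}

In binary classification the corresponding notions are well understood \cite{BJM,Zhang}. A convex loss is consistent there exactly when it is \emph{calibrated}, that is, differentiable at $0$ with $\phi'(0)<0$, and the best comparison function is known. That theory minimizes the risk one point at a time. This cannot be done for $\E$, because the best score of a point depends on the scores of all other points.

Our first question is which losses are consistent for ranking. Gao and Zhou \cite{GZ} proved that calibration is necessary. They also showed that it is not sufficient, since the hinge loss and the absolute loss are inconsistent, and that a calibrated loss is consistent if it is differentiable and non-increasing. Uematsu and Lee \cite{UL} obtained closely related results, including the failure of the hinge loss through tied scores. The least-square loss, which is not monotone, was shown to be consistent by a separate argument \cite{GJZZ}. These results leave open whether monotonicity can be dropped in general and which kinks, if any, are harmless. We give a necessary and sufficient condition that covers every loss.

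Our second question is how fast $\Psi(\ep)$ tends to zero. The answer is what turns a convergence rate for a pairwise learning algorithm into a rate for its AUC. It involves the following class from \cite{YZ}.

\begin{definition}
For $0<\alpha\le1$, a calibrated loss is $\alpha$-activating with constant $L$ if it is differentiable and $|\phi'(s)-\phi'(t)|\le L|s-t|^\alpha$ for all $s,t\in\R$.
\end{definition}

The usual route to a comparison inequality is to regard ranking as classification of pairs \cite{CLV}. It compares $\E(f)$ with the least risk of an \emph{arbitrary} function of $(x,x')$. Hence it bounds $\Psi$ only when the best such function is a difference of scores. This holds for the exponential and logistic losses, for which $\Psi(\ep)=O(\sqrt\ep)$ \cite{GZ,MW}. It fails for the squared hinge and least-square losses \cite{GZ}. For such losses the bounds in \cite{GZ} require noiseless labels. The bounds of \cite{Agarwal,KDH} concern univariate rather than pairwise surrogates, and the recent bounds of \cite{MZ} for preference learning account for misspecification through additional gap terms. We prove that $\Psi(\ep)=O(\ep^{\alpha/(1+\alpha)})$ for every $\alpha$-activating loss, together with a converse. As far as we know, no distribution-free bound was previously available even for the squared hinge loss.

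The method comes from the analysis of unregularized online learning by Ying and Zhou \cite{YZ}, who estimate the functional gradient of the risk from two sides. H\"older smoothness shows that a large gradient permits a large decrease of the risk. Convexity shows that a large excess risk forces a large gradient. We keep the first half, in the form of the trial step behind \cite[Proposition 1]{YZ}; for $\alpha=1$ see also \cite{SST}. We replace the second half by showing that a large excess \emph{ranking error} forces a large gradient. Neither half requires knowing the minimizer of $\E$, or even that one exists.

\section{Main Results}

We start by naming the range of score differences on which a loss is actually used.

\begin{definition}
The reach $D\in(0,\infty]$ of a calibrated loss is the supremum of the oscillation $\max f-\min f$ over all finite sets $\X$, all $P,Q$ with full support on $\X$, and all minimizers $f$ of $\E$.
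\end{definition}

\begin{theorem}\label{thm:char}
For a loss $\phi$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\phi$ is consistent.
\item[(ii)] $\Psi(\ep)\to0$ as $\ep\to0$.
\item[(iii)] $\phi$ is calibrated and differentiable on $(-D,D)$.
\end{enumerate}
\end{theorem}

All counterexamples in the proof are finitely supported. The theorem therefore remains true if $\X$ is fixed to be $\R^d$, or any infinite space with measurable points. The next result makes condition (iii) explicit for the losses in common use.

\begin{theorem}\label{thm:reach}
Let $\phi$ be calibrated.
\begin{enumerate}
\item[(a)] If $\phi$ is non-increasing, then $D=\infty$.
\item[(b)] Otherwise $2m\le D<\infty$, where $m>0$ is the midpoint of the set of minimizers of $\phi$. If $t\mapsto\phi(m+t)-\phi(m-t)$ is non-decreasing, in particular if $\phi$ is symmetric about $m$, then $D=2m$.
\end{enumerate}
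\end{theorem}

Thus the sufficient condition of \cite{GZ} is also necessary among non-increasing losses. Among all losses, monotonicity is superfluous, and distant kinks can be harmless.

\begin{example}
Every piecewise linear loss is inconsistent. So is $\log(1+e^{-t})+\sigma(c-t)_+$, for every $\sigma>0$ and $c\in\R$.
\end{example}

\begin{example}
For $c\ge1$, the loss $(1-t)^2+(t-c)_+$ has reach $2$. It is consistent if and only if $c\ge2$.
\end{example}

The size of $\Psi$ is governed by the modulus of continuity of $\phi'$. For $h>0$, and $0<M\le\infty$ such that $\phi$ is differentiable on $(-M,M)$, let
$$\omega_M(h)=\sup\bigl\{|\phi'(s)-\phi'(t)|:\ s,t\in(-M,M),\ |s-t|\le h\bigr\}.$$

\begin{theorem}\label{thm:upper}
Let $\phi$ be consistent. Put $K=2$ if $\phi$ is non-increasing and $K=6$ otherwise. Then, for all $\ep,h>0$,
\begin{equation}\label{eq:upper}
\Psi(\ep)\le\frac{K}{|\phi'(0)|}\Bigl(\frac{\ep}{h}+\omega_D(h)\Bigr).
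\end{equation}
If $\omega_D(h)\le Lh^\alpha$ for all $h$, in particular if $\phi$ is $\alpha$-activating with constant $L$, then for all $P,Q$ and $f$,
\begin{equation}\label{eq:holder}
\RR(f)-\RR^*\le\frac{K}{|\phi'(0)|}\,L^{\frac1{1+\alpha}}\Bigl(\frac{1+\alpha}{\alpha}\bigl(\E(f)-\E^*\bigr)\Bigr)^{\frac{\alpha}{1+\alpha}}.
\end{equation}
\end{theorem}

The constants do not involve the class proportions or any bound on $f$. The converse below holds for each individual loss.

\begin{theorem}\label{thm:lower}
Let $\phi$ be consistent and $0<M<D$. There is $c=c(\phi,M)>0$ such that, for all $\ep,h>0$,
\begin{equation}\label{eq:lower}
\Psi(\ep)\ge c\,\min\Bigl\{\frac{\ep}{h},\ \omega_M(h)\Bigr\}.
\end{equation}
Consequently $\liminf_{\ep\to0}\Psi(\ep)/\sqrt\ep>0$. If $\Psi(\ep)=O(\ep^{\alpha/(1+\alpha)})$, then $\phi'$ is $\alpha$-H\"older on every compact subinterval of $(-D,D)$.
\end{theorem}

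Choose $h$ with $h\,\omega_M(h)=\ep$. The two theorems then determine $\Psi$ up to constant factors whenever $\omega_D(h)=O(\omega_M(h))$ as $h\to0$ for some $M<D$.

\begin{example}\label{ex:power}
Let $\phi(t)=(1-t)_+^\gamma$ or $\phi(t)=|1-t|^\gamma$ with $\gamma>1$. Then, as $\ep\to0$,
$$\Psi(\ep)\asymp\ep^{\min\{1-1/\gamma,\ 1/2\}}.$$
(The upper bound for $(1-t)_+^\gamma$ with $\gamma>2$ is in Remark \ref{rem:growth}.) For the squared hinge loss,
$$\RR(f)-\RR^*\le2\sqrt{\E(f)-\E^*}.$$
\end{example}

This reverses the picture familiar from classification. There the hinge loss has exponent $1$, and $(1-t)_+^\gamma$ has exponent $1/2$ for every $\gamma>1$ \cite{BJM,CWYZ}. In ranking the exponent falls to $0$ as $\gamma\downarrow1$.

The same method applies to preference data. Let $\mu$ be a probability measure on $\X$ and $g:\X\to\R$ a measurable utility. Let $w:\R^2\to[0,1]$ be Borel and non-decreasing in its first argument, with $w(u,v)+w(v,u)=1$. Two items $x,x'$ are drawn independently from $\mu$, and $x$ wins with probability $w(g(x),g(x'))$. This is the model of strong stochastic transitivity, which contains the Bradley--Terry and Thurstone models. The pair (winner, loser) has law
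\begin{equation}\label{eq:sst}
d\pi(x,x')=2\,w(g(x),g(x'))\,d\mu(x)\,d\mu(x').
\end{equation}

\begin{theorem}\label{thm:sst}
Define $\RR$ and $\E$ with the measure \eqref{eq:sst}. Let $\phi$ be $\alpha$-activating with constant $L$, and assume $\kappa:=\inf_t\{-\phi'(t)-\phi'(-t)\}>0$. Then \eqref{eq:holder} holds with $4/\kappa$ in place of $K/|\phi'(0)|$.
\end{theorem}

Non-increasing losses have $\kappa\ge|\phi'(0)|$, and the least-square loss has $\kappa=4$. Consistency of particular methods on finite item sets was studied in \cite{RA}. For general sampling of pairs, convex pairwise losses can be inconsistent \cite{DMJ}.

\begin{example}
In the setting of Theorem \ref{thm:sst}, the logistic loss satisfies $\RR(f)-\RR^*\le\sqrt{8(\E(f)-\E^*)}$, whether or not the Bradley--Terry model is correct.
\end{example}

\section{Proofs of Main Results}

All upper bounds rest on two propositions, which estimate the gradient of the risk from above and from below. For a bounded non-increasing function $a:\R\to\R$, set
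$$\delta_a(f)=\sup_{S}\int a\bigl(f(x)-f(x')\bigr)\bigl(\one_S(x)-\one_S(x')\bigr)\,d\pi(x,x'),$$
where $S$ ranges over the measurable subsets of $\X$. When $a=-\phi'$, this is the fastest rate at which $\E$ can be lowered by raising the scores on a set.

To avoid growth conditions we truncate the derivative. If $\phi$ is differentiable on $(-M,M)$ with $M<\infty$, let $\phi_M$ be the differentiable convex function that equals $\phi$ on $[-M,M]$ and is affine on each side of this interval. Then $\phi-\phi_M$ is convex and non-negative, and
\begin{equation}\label{eq:beta}
\beta_M(t,h):=\max_{\pm}\int_0^h|\phi_M'(t\pm v)-\phi_M'(t)|\,dv\le\int_0^h\omega_M(v)\,dv.
\end{equation}

\begin{proposition}\label{prop:descent}
Let $\phi$ be a differentiable loss and $\pi$ any probability measure on $\X\times\X$. Let $0<M<\infty$ and $a=-\phi_M'$. For every $f$ and $h>0$,
$$\delta_a(f)\le\frac1h\Bigl(\E(f)-\E^*+\int\beta_M\bigl(f(x)-f(x'),h\bigr)\,d\pi\Bigr)+\frac{\phi(0)}{M}.$$
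\end{proposition}

\begin{proof}
Fix $S$, put $\lambda=h/(M+h)$, and consider the trial function $f_1=(1-\lambda)(f+h\one_S)$. Write $t=f(x)-f(x')$ and $u=\one_S(x)-\one_S(x')\in\{-1,0,1\}$. Then
$$t_1:=f_1(x)-f_1(x')=(1-\lambda)(t+hu)=(1-\lambda)t+\lambda Mu.$$
The convex function $\phi-\phi_M$ vanishes at $Mu$, so
$$(\phi-\phi_M)(t_1)\le(1-\lambda)(\phi-\phi_M)(t).$$
By the convexity of $\phi_M$ and the definition of $\beta_M$,
$$\phi_M(t_1)\le(1-\lambda)\phi_M(t+hu)+\lambda\phi(0)\le(1-\lambda)\bigl[\phi_M(t)-hu\,a(t)+\beta_M(t,h)\bigr]+\lambda\phi(0).$$
Add these two inequalities, integrate, and use $\E(f_1)\ge\E^*\ge(1-\lambda)\E^*$. After division by $1-\lambda$ we get
$$h\int u\,a(t)\,d\pi\le\E(f)-\E^*+\int\beta_M(t,h)\,d\pi+\frac{h}{M}\,\phi(0).$$
Now take the supremum over $S$.
\end{proof}

The second proposition is the main new step. It is related in spirit to the plug-in bound of \cite{CR}, with the gradient taking the place of the error of a class-probability estimate.

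\begin{proposition}\label{prop:grad}
Let $\pi=P\otimes Q$, and let $a$ be bounded and non-increasing with $a_0=a(0)>0$. For every $f$,
$$\RR(f)-\RR^*\le K\,\delta_a(f)/a_0,$$
where $K=2$ if $a\ge0$, and $K=6$ in general.
\end{proposition}

\begin{proof}
Let $p,q$ be the densities of $P,Q$ with respect to $\mu=P+Q$. Define
$$A(s)=\int a(s-f(x'))\,dQ(x'),\qquad B(s)=\int a(f(x)-s)\,dP(x),\qquad G=p\,A(f)-q\,B(f).$$
Then $A$ is non-increasing, $B$ is non-decreasing, and $\int G\,d\mu=0$. The integral defining $\delta:=\delta_a(f)$ equals $\int_SG\,d\mu$. Hence $\delta=\int G_+\,d\mu=\int G_-\,d\mu$.

Abbreviate $p=p(x)$, $p'=p(x')$, and so on. Split $pq'=\min(pq',p'q)+(pq'-p'q)_+$. The first term is symmetric, so its contribution to $\RR(f)$ does not depend on $f$. The second contributes nothing when $f=p$. This gives the familiar identity \cite{CLV}
\begin{equation}\label{eq:regret}
\RR(f)-\RR^*=\iint(pq'-p'q)_+\Bigl(\one\{f(x)<f(x')\}+\tfrac12\one\{f(x)=f(x')\}\Bigr)\,d\mu\,d\mu.
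\end{equation}

\emph{Step 1.} Let $\theta=0$ if $a\ge0$, and $\theta=\delta$ otherwise. We claim that, for all $s$,
\begin{equation}\label{eq:tails}
a_0\,Q(f\ge s)\le A(s)_++\theta,\qquad a_0\,P(f\le s)\le B(s)_++\theta.
\end{equation}
Replacing $(P,Q,f)$ by $(Q,P,-f)$ exchanges the two claims, so we prove the first. It is immediate if $a\ge0$. In general let $U=\{f\ge s\}$ and
$$d(x,x')=a\bigl(s-f(x')\bigr)-a\bigl(\max\{f(x),s\}-f(x')\bigr)\ge0.$$
For $x'\in U$ we have $a_0\le a(s-f(x'))\le d(x,x')+a(f(x)-f(x'))$. Thus, for all $x,x'$,
$$a_0\one_U(x')\le d(x,x')+\one_U(x')\,a\bigl(f(x)-f(x')\bigr).$$
Integration against $P\otimes Q$ yields
$$a_0Q(U)\le\int_U\bigl(A(s)-A(f)\bigr)\,dP+\int_UB(f)\,dQ=A(s)P(U)-\int_UG\,d\mu\le A(s)_++\delta.$$

\emph{Step 2.} Let $E_A=\{A(f)\le0\}$ and $E_B=\{B(f)\le0\}$. By \eqref{eq:tails} and the monotonicity of $A$ and $B$, both $Q(E_A)$ and $P(E_B)$ are at most $\theta/a_0$. So the pairs with $x\in E_B$ or $x'\in E_A$ contribute at most $2\theta/a_0$ to \eqref{eq:regret}.

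Outside $E_A\cup E_B$ define
$$u=\Bigl(1-\frac{qB(f)}{pA(f)}\Bigr)_+\ \text{ where }p>0,\qquad v=\Bigl(1-\frac{pA(f)}{qB(f)}\Bigr)_+\ \text{ where }q>0,$$
and let $u,v$ vanish elsewhere. Then $0\le u,v\le1$, $\,upA(f)\le G_+$ and $vqB(f)\le G_-$.

Take a pair with $f(x)\le f(x')$, $x\notin E_B$, $x'\notin E_A$ and $pq'>0$. For it, $A(f(x))\ge A(f(x'))>0$ and $B(f(x'))\ge B(f(x))>0$. Therefore
$$\frac{p'q}{pq'}\ge\frac{qB(f(x))}{pA(f(x))}\cdot\frac{p'A(f(x'))}{q'B(f(x'))}\ge(1-u(x))(1-v(x'))\ge1-u(x)-v(x'),$$
that is, $(pq'-p'q)_+\le pq'(u(x)+v(x'))$. By \eqref{eq:tails}, these pairs contribute at most
$$\int u(x)\,Q(f\ge f(x))\,dP(x)+\int v(x')\,P(f\le f(x'))\,dQ(x')\le\frac{2(\delta+\theta)}{a_0}.$$
The total is at most $(2\delta+4\theta)/a_0$.
\end{proof}

From now on $a_0=|\phi'(0)|$. For a differentiable calibrated loss and $\E(f)-\E^*\le\ep$, the two propositions give
\begin{equation}\label{eq:master}
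\RR(f)-\RR^*\le\frac{K}{a_0}\Bigl[\frac1h\Bigl(\ep+\int\beta_M\bigl(f(x)-f(x'),h\bigr)\,d\pi\Bigr)+\frac{\phi(0)}{M}\Bigr].
\end{equation}

\subsection{Proofs for the Characterization of Consistency}

The plan is to prescribe the scores and then solve for a distribution that makes them optimal. The advantage is that the optimality conditions are linear in the likelihood ratios.

Let $\phi$ be calibrated. On $\{1,\dots,k\}$ take positive weights $p_i,q_i$ and put $r_i=p_i/q_i$. Up to normalization, the risk of a score vector $s$ is $\sum_{i,j}p_iq_j\phi(s_i-s_j)$. It has a minimizer, because it is invariant under adding constants and $\phi(-t)\ge a_0t$. By the sum rule for subdifferentials, $s$ is a minimizer if and only if there are $a_{ij}\in-\partial\phi(s_i-s_j)$ with
\begin{equation}\label{eq:balance}
r_iA_i=B_i\ \text{ for all }i,\qquad\text{where}\quad A_i=\sum_ja_{ij}q_j,\quad B_i=\sum_jr_jq_ja_{ji}.
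\end{equation}
We call $(s,q,r,a)$ a \emph{configuration} if, in addition, $s_1<\dots<s_k$ and $\sum_ip_i=\sum_iq_i=1$. A minimizer remains a minimizer when points with equal scores are merged. So every minimizer yields a configuration with the same oscillation.

In a configuration, $a_{ij}$ is non-increasing in $i$ and non-decreasing in $j$, and $a_{ii}=a_0$. In particular $A_1\ge a_0$ and $B_k\ge a_0$. With \eqref{eq:balance} this gives
\begin{equation}\label{eq:mono}
A_1\ge\dots\ge A_k\ge a_0/r_k>0,\qquad B_k\ge\dots\ge B_1\ge a_0r_1>0,\qquad r_1\le\dots\le r_k.
\end{equation}

An \emph{extension} of a configuration consists of two more scores $s_{k+1},s_{k+2}$, placed anywhere on the line, and entries $a_{ij}\in-\partial\phi(s_i-s_j)$ for $\max(i,j)>k$. It is \emph{admissible} if
$$A_l^0:=\sum_{j\le k}a_{lj}q_j>0\quad\text{and}\quad B_l^0:=\sum_{j\le k}p_ja_{jl}>0\qquad\text{for }l=k+1,k+2.$$

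\begin{lemma}\label{lem:insert}
Fix a configuration and a family of admissible extensions whose matrices form a compact set. Keep $q_1,\dots,q_k$ and set $q_{k+1}=q_{k+2}=\tau$. For all small $\tau>0$ and every extension in the family, the system \eqref{eq:balance} on $k+2$ points has a positive solution $r^\tau$. As $\tau\to0$, uniformly over the family,
$$r^\tau\to r^0:=\bigl(r_1,\dots,r_k,\ B^0_{k+1}/A^0_{k+1},\ B^0_{k+2}/A^0_{k+2}\bigr).$$
In particular, the extended score vector is a minimizer for some positive weights.
\end{lemma}

\begin{proof}
The system reads $Nr=0$, where $N_{ij}=A_i\one\{i=j\}-q_ja_{ji}$. Since $\sum_iq_iN_{ij}=0$ for each $j$, the first equation follows from the others. We fix the first unknown at the value $r_1$ and solve the remaining equations for the remaining unknowns. Their matrix $\widehat N$ is $N$ without its first row and column. At $\tau=0$ the positive vector $r^0$ is a solution. By Cramer's rule and compactness, it suffices to show that $\widehat N$ is invertible at $\tau=0$.

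So let $\tau=0$, $v_1=0$ and $Nv=0$. The first $k$ equations are those of the original configuration. Suppose $u\in\R^k$ is a non-negative solution of them with some zero entry. The numbers $u_iA_i=\sum_ju_jq_ja_{ji}$ are non-negative and non-decreasing in $i$, so $u_1=0$.

Let $c_-$ and $c_+$ be the minimum and maximum of $v_i/r_i$ over $i\le k$. Apply the last observation to $(v_i-c_-r_i)_{i\le k}$ and to $(c_+r_i-v_i)_{i\le k}$. As $v_1=0$, we get $c_-=c_+=0$, so $v_1=\dots=v_k=0$. The last two equations then read $A_l^0v_l=0$. Hence $v=0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:reach}.}
Let $m_1=\sup\{t:\phi'_+(t)<0\}$ and $m_2=\sup\{t:\phi'_+(t)\le0\}$, so that $0<m_1\le m_2\le\infty$. All subgradients are negative to the left of $m_1$ and non-positive to the left of $m_2$. Suppose a configuration has oscillation $\rho$, and let $0<t<m_1$ with $\rho+t<m_2$. Then every extension with new scores in $\{s_1-t,\,s_k+t\}$ is admissible. Start from a single point and repeatedly apply Lemma \ref{lem:insert} with both new scores at $s_k+t$. This produces every oscillation $\rho<m_2$, which proves (a).

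In case (b), $[m_1,m_2]$ is the set of minimizers of $\phi$. Take $\rho=m_2-m_1$, add the scores $s_1-t$ and $s_k+t$, and let $t\uparrow m_1$. We obtain $D\ge m_1+m_2=2m$.

To see that $D<\infty$, fix $T>m_2$ and put $\sigma=\phi'_-(T)>0$ and $c=\sigma/(a_0+\sigma)$. In any configuration we have $a_{kj}\le a_0$ for all $j$, and $a_{kj}\le-\sigma$ when $s_j\le s_k-T$. So $A_k>0$ forces the scores above $s_k-T$ to have $Q$-mass at least $c$. Likewise $B_1>0$ forces the scores below $s_1+T$ to have $P$-mass at least $c$. Comparison with a constant scoring function gives
$$\phi(0)\ge\E^*\ge c^2a_0(s_k-s_1-2T),$$
which bounds the oscillation.

Finally, let $\phi(m+t)-\phi(m-t)$ be non-decreasing, so that $\phi'(m+t)+\phi'(m-t)\ge0$ for almost every $t\in\R$. If $y+z>2m$, we can pick such a $t$ with $m+t<y$ and $m-t<z$. Hence any subgradients at $y$ and at $z$ have a non-negative sum. In a configuration with $s_k-s_1>2m$ we would thus have $a_{kj}+a_{j1}\le0$ for all $j$. But $r_j$ is non-decreasing and $a_{j1}$ is non-increasing in $j$, so Chebyshev's sum inequality gives $B_1\le\sum_jq_ja_{j1}$. Then
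$$0<A_k+B_1\le\sum_jq_j(a_{kj}+a_{j1})\le0,$$
which is impossible. Hence $D\le2m$. \hfill$\Box$

\begin{remark}
The reach can exceed $2m$. Take a configuration for the hinge loss with large oscillation. Its matrix $\widehat N$ is invertible, so \eqref{eq:balance} keeps a positive solution under small changes of $(a_{ij})$. Hence the reach of $(1-t)_++\sigma(t-1)_+$ tends to infinity as $\sigma\downarrow0$, while $m=1$.
\end{remark}

The next lemma shows that the behaviour of $\phi$ beyond its reach is irrelevant, even if there is a kink exactly at $\pm D$.

\begin{lemma}\label{lem:trunc}
Let $\phi$ be calibrated with $D<\infty$ and differentiable on $(-D,D)$. Then every configuration has oscillation strictly less than $D$. Moreover, $\phi_D$ is a differentiable calibrated loss, and the comparison function of $\phi$ is at most that of $\phi_D$.
\end{lemma}

\begin{proof}
On $(-D,D)$ the derivative $\phi'$ is monotone, bounded and continuous, so $\omega_D(h)\to0$ as $h\to0$. Fix positive probability vectors $p,q$, and $c\in(0,1]$ with $c\le p_i/q_i\le1/c$. The same bounds hold for $p^\lambda=(1-\lambda)q+\lambda p$, $0\le\lambda\le1$, and they survive merging.

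Suppose a minimizer for $(p^\lambda,q)$ has oscillation $\rho<D$. By \eqref{eq:mono}, its configuration has $A_k,B_1\ge a_0c$. Put $t=\frac23(D-\rho)$ and add the scores $s_1-t$ and $s_k+t$. Their distances to the old scores are less than $D$, so all four numbers $A_l^0,B_l^0$ are at least $a_0c-\omega_D(t)$. The new oscillation is $\rho+2t>D$, so by Lemma \ref{lem:insert} the extension cannot be admissible. Hence $\omega_D(t)\ge a_0c$. It follows that $\rho\le D-\zeta$ for some $\zeta>0$ independent of $\lambda$.

Let $\Lambda_1$ be the set of $\lambda$ for which some minimizer has oscillation at most $D-\zeta$. Let $\Lambda_2$ be the set for which some minimizer has oscillation $D$. These sets cover $[0,1]$. They are closed, since minimizers can be translated into $[0,D]^k$ and limits of minimizers are minimizers. They are disjoint, since the minimizers for a fixed $\lambda$ form a convex set and none has oscillation in $(D-\zeta,D)$. At $\lambda=0$ constants are minimizers by Jensen's inequality, so $0\in\Lambda_1$. Thus $\Lambda_2$ is empty, which proves the first claim.

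Since $m<D$, the convex function $\phi_D$ is minimized at $m$ and so is non-negative. Write $\E_D$ for its risk. We have $\E_D\le\E$, and it remains to prove $\E^*\le\E_D^*$, for then $\E_D(f)-\E_D^*\le\E(f)-\E^*$.

On a finite set with positive weights, $\E$ and $\E_D$ agree near a minimizer of $\E$, by the first claim. By convexity this point also minimizes $\E_D$, so $\E^*=\E_D^*$. Weights that may vanish are handled by approximating them with positive ones and taking a convergent subsequence of minimizers in $[0,D]^k$. Applying this to level sets, we get $\E^*\le\E_D(f)$ for arbitrary $P,Q$ and every simple $f$. Uniform approximation extends it to bounded $f$. For general $f$ with $\E_D(f)<\infty$, clip $f$ to $[-n,n]$. The clipped difference lies between $0$ and $f(x)-f(x')$, so its loss is at most $\phi(0)+\phi_D(f(x)-f(x'))$. Dominated convergence finishes the argument.
\end{proof}

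\noindent{\bf Proof of Theorem \ref{thm:char}.}
Clearly (ii) implies (i).

Assume (iii). By Lemma \ref{lem:trunc} we may suppose that $\phi$ is differentiable on $\R$. Then \eqref{eq:master} and \eqref{eq:beta} give
$$\limsup_{\ep\to0}\Psi(\ep)\le\frac{K}{a_0}\Bigl(\omega_M(h)+\frac{\phi(0)}{M}\Bigr)$$
for all $h>0$ and $M<\infty$. Letting $h\to0$ and then $M\to\infty$ yields (ii).

Assume (i). Calibration was proved in \cite{GZ}; here is a short argument. On two points with $\lambda=p_2q_1/(p_1q_2)>1$, minimizing $\E$ means minimizing $\lambda\phi(t)+\phi(-t)$ over $t=s_2-s_1$. If the right derivative at $0$ were non-negative, there would be a minimizing sequence with $t\le0$. By \eqref{eq:regret} this contradicts consistency. So $\lambda\phi'_+(0)<\phi'_-(0)$ for every $\lambda>1$. Letting $\lambda\downarrow1$ shows that $\phi'(0)$ exists, and then $\phi'(0)<0$.

Now suppose that $\phi$ has a kink at $t_0$ with $0<|t_0|<D$. Take a configuration with $s_k-s_1>|t_0|$. Let $j=1$ if $t_0>0$ and $j=k$ otherwise, and set
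$$s_{k+1}=s_{k+2}=s_j+t_0\in(s_1,s_k).$$
Give the two new points identical rows and identical columns, except that
$$a_{k+1,j}=-\phi'_-(t_0)>-\phi'_+(t_0)=a_{k+2,j}.$$
By the monotonicity of $\partial\phi$ we have $A_l^0\ge A_k>0$ and $B_l^0\ge B_1>0$. So Lemma \ref{lem:insert} makes the extended score vector a minimizer for some positive weights. For these weights $B_{k+1}=B_{k+2}$, whereas $A_{k+1}\ne A_{k+2}$. By \eqref{eq:balance} the two new points have different likelihood ratios. Their scores are equal, so \eqref{eq:regret} shows that this minimizer of $\E$ has $\RR>\RR^*$. This contradicts (i), and (iii) follows. \hfill$\Box$

\subsection{Proofs for the Comparison Inequalities}

The upper bound is now a direct consequence of \eqref{eq:master}. For the lower bound we use Lemma \ref{lem:insert} to build two points whose optimal scores differ by at most $h$, while their likelihood ratios differ by at least a multiple of $\omega_M(h)$.

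\medskip
\noindent{\bf Proof of Theorem \ref{thm:upper}.}
By Theorem \ref{thm:char}, $\phi$ satisfies (iii). Apply \eqref{eq:master} to $\phi$ if $D=\infty$, and otherwise to $\phi_D$, as Lemma \ref{lem:trunc} permits. In both cases the derivative has modulus of continuity $\omega_D$ on the whole line. Using \eqref{eq:beta} and letting $M\to\infty$, we obtain
$$\Psi(\ep)\le\frac{K}{a_0h}\Bigl(\ep+\int_0^h\omega_D(v)\,dv\Bigr),$$
which implies \eqref{eq:upper}. If $\omega_D(v)\le Lv^\alpha$, the integral is at most $Lh^{1+\alpha}/(1+\alpha)$. The choice $h^{1+\alpha}=(1+\alpha)\ep/(\alpha L)$ gives \eqref{eq:holder}. \hfill$\Box$

\begin{remark}\label{rem:growth}
Suppose only that $\phi$ is calibrated and differentiable with $|\phi'(t+v)-\phi'(t)|\le L(1+\phi(t))|v|^\alpha$ for $|v|\le1$. Increments of $\phi_M'$ are no larger than those of $\phi'$. So for $h\le1$ the integral in \eqref{eq:master} is at most $L(1+\phi(0)+\ep)h^{1+\alpha}$. Letting $M\to\infty$ and taking $h=\ep^{1/(1+\alpha)}$ again gives $\Psi(\ep)=O(\ep^{\alpha/(1+\alpha)})$. With $\alpha=1$ this covers $e^{-t}$ and $(1-t)_+^\gamma$ for $\gamma>2$.
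\end{remark}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Fix a configuration with $M<s_k-s_1<D$; the second inequality holds by Lemma \ref{lem:trunc} when $D<\infty$. Consider all extensions with $s_{k+1}=y$, $s_{k+2}=z$ and $s_1\le y\le z\le s_k$. They are admissible by \eqref{eq:mono}. Their matrices form a compact set, since $\phi'$ is continuous on $(-D,D)$.

By Lemma \ref{lem:insert} we can fix $\tau>0$ and $c_1>0$ so that, for all these extensions, all $r_i^\tau$ and the two numbers $A_{k+1},A_{k+2}$ lie in $[c_1,1/c_1]$. We drop the superscript $\tau$. The constants below depend only on $\phi$ and $M$.

Let $h>0$ with $\omega_M(h)>0$. Splitting an interval at $0$ if necessary, we find $t<t'\le t+h$, both in $[0,M]$ or both in $[-M,0]$, with $\phi'(t')-\phi'(t)\ge\omega_M(h)/2$. Put $j=1$ in the first case and $j=k$ in the second, and take $y=s_j+t$ and $z=s_j+t'$. Then $A_{k+1}-A_{k+2}\ge q_j\omega_M(h)/2$ and $B_{k+2}\ge B_{k+1}$. By \eqref{eq:balance},
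\begin{equation}\label{eq:ratio}
r_{k+2}-r_{k+1}\ge\frac{r_{k+1}(A_{k+1}-A_{k+2})}{A_{k+2}}\ge c_2\,\omega_M(h).
\end{equation}

Split each new point into two parts, carrying the fractions $\lambda\in(0,1]$ and $1-\lambda$ of both of its weights. This preserves \eqref{eq:balance}, so the scores are still optimal. Let $f$ be obtained by exchanging the scores of the two $\lambda$-parts. Put $\xi=\lambda(r_{k+2}-r_{k+1})$. Let $Z=(\sum_ip_i)(\sum_iq_i)$ be the normalizing factor, which lies between two positive constants.

The exchanged parts have the same $Q$-weight $\lambda\tau$. So the law of the scores under $Q$ does not change, and neither does the convex function $\Phi(s)=\sum_{i\le k+2}q_i\phi(s-s_i)$. Since $\Phi'(y)=-A_{k+1}$,
$$\E(f)-\E^*=\frac{\tau\xi}{Z}\bigl(\Phi(y)-\Phi(z)\bigr)\le\frac{\tau\xi}{Z}\,A_{k+1}h\le C_3\,\xi h.$$
On the other hand, the $\lambda$-part of point $k+2$ is now scored no higher than either part of point $k+1$. By \eqref{eq:regret},
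$$\RR(f)-\RR^*\ge\frac{\tau^2\xi}{2Z}\ge c_4\,\xi.$$
By \eqref{eq:ratio} we may choose $\lambda$ so that $\xi=\min\{\ep/(C_3h),\,c_2\omega_M(h)\}$. This proves \eqref{eq:lower}.

The derivative $\phi'$ is not constant on $(-D,D)$. If $D=\infty$ this follows from $\phi\ge0$ and $\phi'(0)<0$, and otherwise from $m<D$. By subadditivity there are $M<D$ and $c'>0$ with $\omega_M(h)\ge c'h$ for $h\le1$. Taking $h=\sqrt\ep$ gives the square-root lower bound.

Finally, suppose $\Psi(\ep)=O(\ep^{\alpha/(1+\alpha)})$. As $\Psi\le1$, this holds for all $\ep>0$ with a single constant $C$. For any $M<D$, the choice $\ep=h\,\omega_M(h)$ in \eqref{eq:lower} gives $c\,\omega_M(h)\le C(h\,\omega_M(h))^{\alpha/(1+\alpha)}$. That is, $\omega_M(h)\le(C/c)^{1+\alpha}h^\alpha$. \hfill$\Box$

\medskip
For preference data only Proposition \ref{prop:grad} has to be replaced. The rearrangement step below is a population version of an argument used to analyze sorting by win counts \cite{CM,SBW}.

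\medskip
\noindent{\bf Proof of Theorem \ref{thm:sst}.}
Let $a=-\phi_M'$, so that $a(t)+a(-t)\ge\kappa$ for all $t$. It suffices to show
\begin{equation}\label{eq:sstgrad}
\RR(f)-\RR^*\le4\,\delta_a(f)/\kappa.
\end{equation}
Indeed, we can then apply Proposition \ref{prop:descent}, let $M\to\infty$, and choose $h$ as in the proof of Theorem \ref{thm:upper}.

Define $b(u)=\int w(u,g(z))\,d\mu(z)$ and
$$\Gamma(u,s)=2\int\Bigl[w(u,g(z))\,a(s-f(z))-\bigl(1-w(u,g(z))\bigr)\,a(f(z)-s)\Bigr]\,d\mu(z).$$
Put $G(x)=\Gamma(g(x),f(x))$. As before, $\int G\,d\mu=0$ and $\int|G|\,d\mu=2\delta_a(f)$. The function $\Gamma$ is non-increasing in $s$, and $\Gamma(u,s)-\Gamma(v,s)\ge2\kappa(b(u)-b(v))$ for $u\ge v$. Since $b$ is non-decreasing, it follows that
$$2\kappa\bigl(b(g(x))-b(g(x'))\bigr)\le G_+(x)+G_-(x')\qquad\text{whenever }f(x)\le f(x').$$
So the non-decreasing function $H(s)=\sup\{b(g(x))-G_+(x)/(2\kappa):f(x)\le s\}$ satisfies $|H(f)-b(g)|\le|G|/(2\kappa)$. With $X\sim\mu$ and $Y=g(X)$, this gives
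\begin{equation}\label{eq:iso}
\EX|H(f(X))-b(Y)|\le\delta_a(f)/\kappa.
\end{equation}

Let $U$ be the quantile rank of $f(X)$, with ties broken by an independent uniform variable. Then $U$ is uniform on $(0,1)$, and $f(X)$ is almost surely a non-decreasing function of $U$. Let $V$ be the $U$-quantile of the law of $Y$, so that $V$ has the same law as $Y$. Both $b(V)$ and $H(f(X))$ are non-decreasing in $U$. The monotone coupling of two laws minimizes the $L^1$ distance, so \eqref{eq:iso} also holds with $V$ in place of $Y$. Hence
$$\EX|b(Y)-b(V)|\le2\delta_a(f)/\kappa.$$

Let $(U',Y',V')$ be an independent copy of $(U,Y,V)$. Then $\RR(f)=2\EX[w(Y,Y')\one\{U<U'\}]$. On $\{U<U'\}$ we have $w(V,V')\le1/2$, so
$$\RR^*\ge\EX\min\{w(V,V'),1-w(V,V')\}=2\EX[w(V,V')\one\{U<U'\}].$$
Using symmetry and then the triangle inequality,
\begin{align*}
\RR(f)-\RR^*&\le\EX|w(Y,Y')-w(V,V')|\\
&\le\EX|w(Y,Y')-w(V,Y')|+\EX|w(Y',V)-w(V',V)|=2\,\EX|b(Y)-b(V)|.
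\end{align*}
The equality holds because $w(u,\cdot)-w(v,\cdot)$ does not change sign. This proves \eqref{eq:sstgrad}. \hfill$\Box$

\section{Conclusion}

We have characterized the convex pairwise losses that are consistent with AUC, and shown that each of them admits a distribution-free comparison inequality. The size of the comparison function is governed by the modulus of continuity of the derivative within the reach of the loss. Any bound on $\E(f)-\E^*$ for a pairwise learning algorithm with such a loss therefore yields a bound on its AUC.

Several questions remain. First, for a non-monotone loss that rises more slowly than it falls, we have bounds on the reach but no closed formula. Second, Theorems \ref{thm:upper} and \ref{thm:lower} need not match when $\phi'$ becomes less regular towards the ends of $(-D,D)$, and we have not optimized the constants. Third, noise conditions such as those in \cite{CR} may improve the exponents. Finally, it would be useful to have a version of Proposition \ref{prop:grad} for the partial AUC, and for scoring functions restricted to a given class.

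\end{document}
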